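\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Path length thresholds for community detection\\ and a sharp Ramanujan property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study community detection in the sparse stochastic block model with two communities, mean degree $\alpha$ and signal-to-noise ratio $\tau=\beta^2/\alpha>1$. Massouli\'e showed that the communities can be detected from the second eigenvector of the matrix $B^{(\ell)}$ counting self-avoiding paths of length $\ell\sim c\log n$, provided $c\log\alpha<1/4$. His proof rests on a weak Ramanujan bound $n^\epsilon\alpha^{\ell/2}$ for the third eigenvalue, later improved to $(\log n)^{O(1)}\alpha^{\ell/2}$.

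We determine the range of lengths for which this eigenvector is correlated with the communities. It starts at an explicit length $\ell_-\sim2\log\log n/\log\tau$ and ends at $\ell_+=\log n/\log(\alpha/|\beta|)$. The squared correlation tends to $1-1/\tau$ inside the range and to zero outside. The lower transition is located to within an additive $o(1)$.

We also find the third eigenvalue to first order. For $\ell\sim c\log n$ with $c\log\alpha<2$ its modulus is $(1+o(1))\,\ell\alpha^{\ell/2}$, and the constant $2$ cannot be increased. For short paths it is governed by atypical neighborhoods, and we again obtain its exact asymptotics.
\end{abstract}

\section{Introduction}
\subsection{Background}
Community detection is the task of recovering hidden groups of nodes from a network. Its standard benchmark is the stochastic block model \cite{HLL}. For two symmetric communities and bounded mean degree $\alpha$, Decelle et al.\ \cite{DKMZ} predicted a threshold above which the groups can be estimated better than by chance. Mossel, Neeman and Sly \cite{MNS1} proved impossibility below it. Feasibility above it was proved by Massouli\'e \cite{Mas} and, independently, in \cite{MNS2}.

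The method of \cite{Mas} replaces the adjacency matrix by the matrix $B^{(\ell)}$ whose $(i,j)$ entry counts the self-avoiding paths of length $\ell$ from $i$ to $j$. Its main theorem says that thresholding the second eigenvector gives a positive overlap with the truth when $\ell\sim c\log n$ and $c\log\alpha<1/4$. The key step is that all eigenvalues but two are $O(n^\epsilon\alpha^{\ell/2})$. This is a weak analogue of Friedman's theorem \cite{Fri} on random regular graphs.

The threshold has since been reached with the non-backtracking matrix \cite{BLM}, in time $O(n\log n)$ \cite{AS}, and with the Bethe Hessian \cite{DM}. The optimal overlap is attainable \cite{MNS3,YP}, even robustly \cite{HHMRS}. These works leave open two basic questions about path expansion itself.

The first is how long the paths should be. Abbe and Sandon \cite[Section 3.8]{AS} suggested that counting non-backtracking walks of length about $\log\log n$ should suffice. Abbe, Boix, Ralli and Sandon \cite{ABRS} remark that lengths $\omega(\log\log n)$ can be used for graph powers. The recovery theorems in \cite{Mas,ABRS,SM} are stated for $\ell\sim c\log n$ with $c$ small.

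The second is how weak the Ramanujan property really is, a question raised in \cite{ABRS}. Stephan and Massouli\'e \cite{SM} replaced $n^\epsilon$ by an unspecified power of $\log n$. The same bound holds for the distance matrix and for graph powers \cite{ABRS,SM}. Abbe and Ralli \cite{AR} prove an Alon--Boppana bound of order $\ell\alpha^{\ell/2}$ for powers of random regular graphs, and ask about the logarithmic exponents in the irregular case.

\subsection{Main results}
The spins $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the spins, the graph $G$ contains each edge $ij$ independently, with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise. Here $a,b>0$ are fixed. Put
\[
\alpha=\frac{a+b}2,\qquad \beta=\frac{a-b}2,\qquad \tau=\frac{\beta^2}{\alpha}.
\]
We assume $\tau>1$ throughout, so that $1<\sqrt\alpha<|\beta|<\alpha$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $B^{(\ell)}$ in order of decreasing modulus, and let $x$ be a unit eigenvector for $\lambda_2$.

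Let $h(y)=\log(1+y/\alpha)$, with $j$-th iterate $h^{\circ j}$, and define
\[
\kappa(y)=\lim_{j\to\infty}\alpha^jh^{\circ j}(y),\qquad w_n=\frac{\log n}{\kappa(\log n)}.
\]
By Lemma \ref{kappa}, $w_n$ has order $\alpha^{-\log^*n}\log n$, where $\log^*$ is the iterated logarithm. The two critical lengths are
\[
\ell_-=\frac{2\log\big((1-1/\tau)\,w_n\big)}{\log\tau}\sim\frac{2\log\log n}{\log\tau},
\qquad
\ell_+=\frac{\log n}{\log(\alpha/|\beta|)}.
\]
Limits of random quantities are in probability, and ``whp'' means with probability tending to one.

\begin{theorem}\label{main}
Fix $\delta>0$ and let $1\le\ell=O(\log n)$.

(i) If $\ell_-+\delta\le\ell\le(1-\delta)\ell_+$, then
\[
\lambda_2\sim\frac{\tau}{\tau-1}\beta^\ell,\qquad \frac{\ip x\sigma^2}{n}\to1-\frac1\tau .
\]
Moreover there are $t$ and $r>0$, depending only on $a,b$, with the following property. If $\hat\sigma_i=+1$ when $\sqrt n\,x_i\ge t$ and $\hat\sigma_i=-1$ otherwise, then $|n^{-1}\sum_i\sigma_i\hat\sigma_i|\to r$.

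(ii) If $\ell\le\ell_--\delta$, or if $\ell\ge(1+\delta)\ell_+$, then $\ip x\sigma^2/n\to0$.
\end{theorem}

Part (i) extends the main theorem of \cite{Mas} at both ends. The paths can be exponentially shorter, in which case $B^{(\ell)}$ has only $n(\log n)^{O(1)}$ non-zero entries. They can also be more than eight times longer, since $\ell_+>2\log n/\log\alpha$. Part (ii) shows that the eigenvector loses its correlation with $\sigma$ beyond either end. At the lower end, at most one integer $\ell$ is left undecided.

\begin{theorem}\label{ram}
(i) Let $\ell\sim c\log n$ with $c>0$. If $c\log\alpha<2$, then
\[
|\lambda_3|=(1+o(1))\,\ell\,\alpha^{\ell/2}.
\]
If $c\log\alpha>2$, then $|\lambda_3|=n^{-1+o(1)}\alpha^\ell$, and even the weak Ramanujan property fails.

(ii) If $3\log^*n\le\ell\le(\log n)^{1-\delta}$ for a fixed $\delta>0$, then
\[
|\lambda_3|=(1+o(1))\,w_n\,\alpha^{\ell/2}.
\]
\end{theorem}

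The next corollary gives the exact length needed in the proposal of Abbe and Sandon.

\begin{corollary}\label{cor}
For $\ell=\Theta(\log\log n)$, Theorems \ref{main} and \ref{ram}(ii) also hold for the $n\times n$ matrix counting non-backtracking walks of length $\ell$, and for the indicator matrix of pairs at distance $\ell$.
\end{corollary}

We start from the path expansion and the tree martingales of \cite{Mas}. The main new ingredients are two trace bounds, Propositions \ref{short} and \ref{long}, which are sharp up to a factor $1+o(1)$ per path. The first uses a weighted form of a walk inequality of Hoffman \cite{Hof}. The second uses tangle-freeness \cite{Fri,MNS2,BLM} and an encoding by default moves in the spirit of F\"uredi and Koml\'os \cite{FK}. Iterated logarithms already appear in the largest neighborhoods of fixed radius, determined by Frieze and Raut \cite{FR}.

\subsection{Paper organization}
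Section 2 states three intermediate theorems and deduces the main results. Section 3 expands $B^{(\ell)}$ and bounds the terms of the expansion. Section 4 analyzes typical and atypical neighborhoods. Section 5 concludes. The path counts and the proof of Corollary \ref{cor} are in the Appendix.

\section{Proof structure}
From now on a \emph{path} is always self-avoiding, and $\ell=O(\log n)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $O_P$ for boundedness in probability, and $C$ for constants independent of $n$. Set
\[
L=\log\log n,\qquad \nu=w_n\alpha^{\ell/2},\qquad u=\sigma/\sqrt n.
\]
Let $A$ be the adjacency matrix and $\bar A=(\alpha\one\one^\top+\beta\sigma\sigma^\top)/n$, where $\one$ is the all-ones vector. Following \cite{Mas}, define
\[
\Delta^{(m)}_{ij}=\sum_{\gamma}\prod_{f\in\gamma}(A_f-\bar A_f),
\]
where $\gamma$ ranges over the paths of length $m$ from $i$ to $j$ in the complete graph. Thus $\Delta^{(0)}=B^{(0)}=I$. We abbreviate $B=B^{(\ell)}$ and $\Delta=\Delta^{(\ell)}$.

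\begin{theorem}\label{exp}
Let $\ell\to\infty$ and fix $\epsilon>0$. Whp there are unit vectors $v_1,v_2$ and reals $\theta_1\sim\frac{\alpha}{\alpha-1}\alpha^\ell$, $\theta_2\sim\frac\tau{\tau-1}\beta^\ell$ such that
\[
B=\theta_1v_1v_1^\top+\theta_2v_2v_2^\top+\Delta+R,\qquad \|R\|\le C\alpha^{\ell/2}+n^{\epsilon-1}\alpha^\ell .
\]
Furthermore:

(a) $\ip{v_1}{v_2}$ and $\ip{v_1}u$ are $O(n^{-1/4})$, and $\ip{v_2}u^2\to1-1/\tau$;

(b) $|\Delta v_1|+|\Delta v_2|+|\Delta u|=O_P(\ell^C\alpha^{\ell/2})$;

(c) $|(I-v_1v_1^\top)Ru|=O_P(\alpha^{\ell/2}+\alpha^\ell/n)$.
\end{theorem}

\begin{theorem}\label{norm}
(a) Whp $\|\Delta\|\le C\alpha^{\ell/2}\log n$.

(b) If $\ell\le(\log n)^{1-\delta}$, then whp $\|\Delta\|\le(1+o(1))\nu$.

(c) If $\ell\sim c\log n$ with $c>0$, then $\|\Delta\|$ and the fifth largest eigenvalue of $\Delta$ are both $(1+o(1))\ell\alpha^{\ell/2}$.
\end{theorem}

\begin{theorem}\label{local}
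(a) Let $\ell\to\infty$. The empirical law of the entries of $\sqrt n\,v_1$ converges to a law with unbounded support. That of the pairs $(\sigma_i,\sqrt n\,v_2(i))$ converges to the law of $(\varsigma,\varsigma Y)$. Here $\varsigma$ is a uniform sign independent of $Y$, the law of $Y$ depends only on $a,b$, and $\EE Y>0$.

(b) If $3\log^*n\le\ell\le(\log n)^{1-\delta}$, then whp $|\lambda_3|\ge(1-o(1))\nu$.

(c) If $1\le\ell\le3\log^*n$, then whp $|\lambda_3|\ge(\log n)^{1/5}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{ram}]
The matrix $B-\Delta-R$ has rank two. By Weyl's inequalities, $|\lambda_3|$ is at most $\|\Delta\|+\|R\|$, and at least the fifth largest eigenvalue of $\Delta$ minus $\|R\|$. If $c\log\alpha<2$, then $\|R\|=O(\alpha^{\ell/2})$ and Theorem \ref{norm}(c) gives the claim. Part (ii) follows likewise from Theorems \ref{norm}(b) and \ref{local}(b).

If $c\log\alpha>2$, the upper bound is $n^{-1+o(1)}\alpha^\ell$. For the lower bound, $\tr B=0$ gives $n|\lambda_3|\ge|\lambda_1|-|\lambda_2|\sim\theta_1$.
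\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By passing to subsequences we may treat the ranges of $\ell$ below separately. When $\ell\to\infty$, the definition of $\ell_-$ gives
\begin{equation}\label{ratio}
|\theta_2|/\nu\sim\tau^{(\ell-\ell_-)/2}.
\end{equation}

\emph{Inside the range.} Since $\ell\le(1-\delta)\ell_+$, we have $\alpha^\ell/n\le n^{-\delta}|\beta|^\ell$, so $\|R\|=o(|\theta_2|)$. There is also a constant $\delta'>0$ such that whp
\[
\|\Delta\|\le(1-\delta')|\theta_2|,\qquad |\Delta v_1|+|\Delta v_2|=o(|\theta_2|).
\]
For $\ell>L^2$ this follows from Theorem \ref{norm}(a). For $\ell\le L^2$ it follows from Theorem \ref{norm}(b), Theorem \ref{exp}(b) and \eqref{ratio}.

Let $P=\theta_1v_1v_1^\top+\theta_2v_2v_2^\top$. Its non-zero eigenvalues have sum $\theta_1+\theta_2$ and product $\theta_1\theta_2(1-\ip{v_1}{v_2}^2)$. As $\theta_2=o(\theta_1)$, they are asymptotic to $\theta_1$ and $\theta_2$. The first eigenvector is $v_1+o(1)$. The second is orthogonal to it in the span of $v_1,v_2$, hence is $v_2+o(1)$.

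Let $\Pi$ project on the orthogonal complement of this span. Then $B=P+\Pi\Delta\Pi+o(|\theta_2|)$ in norm. The second eigenvalue of $P+\Pi\Delta\Pi$ is that of $P$, and it is separated from the others by a constant times $|\theta_2|$. The Weyl and Davis--Kahan theorems give $\lambda_2\sim\theta_2$ and $x=\pm v_2+o(1)$. Theorem \ref{exp}(a) then gives the correlation.

If $t$ is not an atom of $\pm Y$, Theorem \ref{local}(a) shows that the overlap tends, up to sign, to $r(t)=\PP(Y\ge t)-\PP(-Y\ge t)$. As in \cite{Mas}, the identity $\int_0^\infty r(t)\,dt=\EE Y>0$ provides such a $t$ with $r(t)>0$.

\emph{Below the range.} Suppose first $\ell\le3\log^*n$. Lemma \ref{count} below, applied to two paths with a common origin, gives
\[
|Bu|\le|B\one|/\sqrt n=O_P\big((\ell+1)^C\alpha^\ell\big).
\]
By Theorem \ref{local}(c), $|\ip xu|\le|Bu|/|\lambda_2|\to0$.

Suppose next $3\log^*n<\ell\le\ell_--\delta$. Then $|\lambda_2|\ge(1-o(1))\nu$, while $|\theta_2|\le(1-\delta')\nu$ by \eqref{ratio}. Also $\|B-\theta_1v_1v_1^\top\|=O(\nu)$, so both $\lambda_2$ and $\theta_1\ip x{v_1}$ are $O(\nu)$. For $y\in\{v_2,u\}$, Theorem \ref{exp}(a,b) therefore gives
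\[
\lambda_2\ip xy=\ip x{By}=\theta_2\ip x{v_2}\ip{v_2}y+o(\nu).
\]
Taking $y=v_2$ yields $\ip x{v_2}\to0$. Taking $y=u$ then yields $\ip xu\to0$.

\emph{Above the range.} Put $\omega=\alpha^\ell/n\ge n^\delta|\beta|^\ell$. Now $\|B-\theta_1v_1v_1^\top\|=O(n^\epsilon\omega)$, so $\lambda_2$ and $\theta_1\ip x{v_1}$ are $O(n^\epsilon\omega)$. By Theorem \ref{exp}(a), $\ip{v_1}{Bu}=O(\theta_1n^{-1/4})$. With $\epsilon<1/4$, parts (b) and (c) of that theorem give
\[
\lambda_2\ip xu=\ip x{v_1}\ip{v_1}{Bu}+\ip x{(I-v_1v_1^\top)Bu}=O_P(\omega).
\]
It remains to show that $|\lambda_2|/\omega\to\infty$. Let $y=v_1+o(1)$ be the leading unit eigenvector of $B$. The diagonal of $B$ vanishes, so $0=B_{ii}\ge\lambda_1y_i^2-|\lambda_2|$ for all $i$. Since $\lambda_1\sim\theta_1$, and $n\max_iy_i^2\to\infty$ by Theorem \ref{local}(a), the claim follows.
\end{proof}

\section{Matrix expansion and spectral norm bounds}
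\subsection{Moments of fixed order}
For a connected subgraph $H$ of the complete graph, let $|H|$ be its number of edges. Its \emph{excess} $g$ is the number of edges outside a spanning tree. Two nodes of $H$ are joined by at most $2^g$ paths, because the edge sets of these paths lie in one coset of the cycle space modulo 2.

Put $\pi(H)=\EE\prod_{f\in H}\bar A_f$. Averaging the spins along a spanning tree, and using $\bar A_f\le2\alpha/n$ elsewhere, gives $\pi(H)\le2^g(\alpha/n)^{|H|}$. The \emph{type} of a tuple of paths is its class under relabeling of nodes; we represent it by labeling nodes in order of appearance. For a type with connected union $H$,
\begin{equation}\label{type}
\sum_{\text{tuples of this type}}\pi(H)\le n\,(2/n)^g\,\alpha^{|H|}.
\end{equation}
We also use the following edge moments. The quantity $\EE[A_f^s(A_f-\bar A_f)^m\mid\sigma]$ vanishes for $(s,m)=(0,1)$. For all other $(s,m)\ne(0,0)$,
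\begin{equation}\label{edge}
(1-Cm/n)\bar A_f\le\EE[A_f^s(A_f-\bar A_f)^m\mid\sigma]\le\bar A_f .
\end{equation}

\begin{lemma}\label{count}
Fix $k$ and let $2\le m=O(\log n)$. Consider the $k$-tuples of paths of prescribed lengths at most $m$ whose union $H$ is connected and satisfies $|H|\le E$. The sum of $\pi(H)$ over them is at most $m^Cn\alpha^E$. Those with $g\ge1$ contribute at most $m^C\alpha^E$.
\end{lemma}

Let $U_0$ be the $n\times2$ matrix with columns $\one/\sqrt n$ and $u$. Put $U_i=\Delta^{(i)}U_0$ and $D=\operatorname{diag}(\alpha,\beta)$, so that $\bar A=U_0DU_0^\top$. An entry of $\Delta^{(i)}\bar AB^{(j)}$ is a sum over pairs of paths, of lengths $i$ and $j$. Let $\Gamma^{i,j}$ be the matrix obtained by keeping only the pairs that share a node.

\begin{lemma}\label{moments}
Fix $\epsilon>0$ and let $m=O(\log n)$. Whp, for all $i,j,k\le m$,
\begin{align}
\alpha^{-(i+j)/2}U_i^\top U_j&=\delta_{ij}I+O(n^{-1/3}),\label{gram}\\
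n^{-1}\alpha^{-(i+j)/2}\tr(\Delta^{(i)}\Delta^{(j)})&=\delta_{ij}+O(n^{-1/3}),\label{two}\\
n^{-1}\alpha^{-(i+j+k)/2}\tr(\Delta^{(i)}\Delta^{(j)}\Delta^{(k)})&\ge\chi_{ijk}-O(n^{-1/3}),\label{three}\\
\|\Delta^{(i)}\|\le n^\epsilon\alpha^{i/2},\qquad\|\Gamma^{i,j}\|&\le n^{\epsilon-1}\alpha^{i/2+j}.\label{crude}
\end{align}
Here $\chi_{ijk}=1$ if $i+j+k$ is even and $i,j,k$ satisfy the triangle inequalities, and $\chi_{ijk}=0$ otherwise.
\end{lemma}

The bounds \eqref{crude} are essentially those of \cite{Mas}. In the direction $u$ we need one without the factor $n^\epsilon$.

\begin{lemma}\label{gamma}
For $i,j\le\ell$ we have $\EE|\Gamma^{i,j}u|\le C(i+1)^{12}\alpha^{i/2+j}/n$.
\end{lemma}

\subsection{Proof of Theorem \ref{exp}}
Telescoping the product of the $A_f$ along a path gives the identity of \cite{Mas},
\begin{equation}\label{tel}
B^{(t)}=\Delta^{(t)}+\sum_{i+j=t-1}\big(\Delta^{(i)}\bar AB^{(j)}-\Gamma^{i,j}\big).
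\end{equation}
We solve it with generating functions. Put
\[
U(z)=\sum_{i\le\ell}z^iU_i,\qquad M(z)=D^{-1}-zU_0^\top U(z),\qquad N(z)=I+zU(z)M(z)^{-1}U_0^\top .
\]
Then $N(z)=\sum_tN_tz^t$ is the inverse of $I-zU(z)DU_0^\top$. Writing $[z^\ell]$ for the coefficient of $z^\ell$, we obtain from \eqref{tel}
\begin{equation}\label{solved}
B=\Delta+[z^\ell]\big(zU(z)M(z)^{-1}U(z)^\top\big)-\sum_{t+i+j=\ell-1}N_t\Gamma^{i,j}.
\end{equation}

Work on the event of Lemma \ref{moments}. On the disc $|z|\le\alpha^{-1/2}$, the symmetric matrix $M(z)$ equals $D^{-1}-zI+O(n^{-1/4})$. The points $1/\alpha$ and $1/\beta$ are distinct and interior to the disc. By Rouch\'e's theorem, $\det M$ has exactly two zeros there,
\[
z_1=1/\alpha+O(n^{-1/4}),\qquad z_2=1/\beta+O(n^{-1/4}).
\]
They are simple, and real by conjugation symmetry. The kernel of $M(z_k)$ is spanned by a real unit vector $c_k$ within $O(n^{-1/4})$ of the $k$-th coordinate vector. The residue of $M^{-1}$ at $z_k$ is
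\[
\frac{c_kc_k^\top}{c_k^\top M'(z_k)c_k}=-(1+o(1))\,c_kc_k^\top .
\]
Define $v_k=U(z_k)c_k/|U(z_k)c_k|$. For $z,z'$ in the disc, \eqref{gram} gives
\[
U(z)^\top U(z')=\sum_{i\le\ell}(\alpha zz')^i\,I+O(n^{-1/4}).
\]
Since $U(0)=U_0$, this proves (a). It also shows that $|U(z_k)c_k|^2$ tends to $\alpha/(\alpha-1)$ for $k=1$ and to $\tau/(\tau-1)$ for $k=2$.

Compute the coefficient in \eqref{solved} by moving the contour to $|z|=\alpha^{-1/2}$. The two poles contribute $\theta_kv_kv_k^\top$ with $\theta_k\sim z_k^{-\ell}|U(z_k)c_k|^2$, as required. On the circle, $M^{-1}$ is bounded. For a unit vector $y$, the mean of $|U(z)^\top y|^2$ over the circle is $\sum_i\alpha^{-i}|U_i^\top y|^2$, which is at most 2 by \eqref{gram}. By Cauchy--Schwarz, the circle contributes a matrix of norm $O(\alpha^{\ell/2})$.

The same computation applies to $N_t$. There the pole $z_1$ contributes a matrix whose range is spanned by $v_1$. Hence, uniformly in $t\le\ell$,
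\[
\|N_t\|\le C\alpha^t,\qquad\|(I-v_1v_1^\top)N_t\|\le C|\beta|^t.
\]
The first bound and \eqref{crude} give the bound on $\|R\|$. The second bound and Lemma \ref{gamma} give (c), because
\[
\sum_{t+i+j=\ell-1}|\beta|^t(i+1)^{12}\alpha^{i/2+j}=O(\alpha^\ell).
\]

Finally, expand $\EE\tr(U_i^\top\Delta^2U_i)$ as a sum over four concatenated paths. In a non-zero term every edge is used at least twice, so $|H|\le\ell+i$. Lemma \ref{count} gives $\EE\|\Delta U_i\|\le\ell^C\alpha^{(\ell+i)/2}$. Summing over $i\le\ell$ with weights $\alpha^{-i/2}$ proves (b). \qed

\subsection{Sharp trace bounds and proof of Theorem \ref{norm}}
A \emph{circuit} is a sequence of $p$ paths of length $\ell$, each starting where the previous one ends, the last one ending at the origin $o$ of the first. It is \emph{admissible} if every edge of its union $H$ is used at least twice. By \eqref{edge}, $\EE\tr\Delta^p$ is at most the sum of $\pi(H)$ over admissible circuits.

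\begin{proposition}\label{short}
Let $p=2\lfloor\frac12\log n\rfloor$ and $0<y\le\log n/(50\ell)$. Then
\[
(\EE\tr\Delta^p)^{1/p}\le(1+o(1))\,e^{12\ell y/p}\,\frac{\log n}{\kappa(y)}\,\alpha^{\ell/2}.
\]
\end{proposition}

By Markov's inequality, whp $\|\Delta\|\le(1+o(1))(\EE\tr\Delta^p)^{1/p}$. Taking for $y$ a small constant proves Theorem \ref{norm}(a). Taking $y=(\log n)^{\delta/2}$ proves (b), since then $\kappa(y)\sim\kappa(\log n)$ by Lemma \ref{kappa}.

For (c) we need $p/\log n$ large, and small dense subgraphs must then be excluded. Let $\rho=\lfloor\log n/L^2\rfloor$. Call a graph \emph{tangle-free} if each connected subgraph with at most $3\rho$ edges has at most one cycle. Any other graph contains a path on $v\le3\rho$ nodes with two further edges between these nodes. So if edges are independent given $\sigma$, with probabilities at most $\log^3n/n$, then
\begin{equation}\label{tangle}
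\PP(\text{not tangle-free})\le\sum_{v\le3\rho}v^4n^v(\log^3n/n)^{v+1}=n^{-1+o(1)}.
\end{equation}

\begin{proposition}\label{long}
Let $\ell\sim c\log n$ and let $p\sim K\log n$ be even, with $c,K>0$ fixed. The sum of $\pi(H)$ over admissible circuits with $H$ tangle-free is at most $n\big((1+o(1))\ell\alpha^{\ell/2}\big)^p$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{norm}(c)]
\emph{Upper bound.} Conditioning $G$ to be tangle-free would destroy the centering of the edges, so we first randomize. Given $(G,\sigma)$, draw independent variables $\xi_f$ as follows. If $f\in G$, let $\xi_f=1-\bar A_f$. Otherwise let $\xi_f=-\ell^{-2}$ with probability $\ell^2\bar A_f$, and $\xi_f=0$ with the remaining probability.

Define $\Delta_\xi$ like $\Delta$, with $\xi_f$ in place of $A_f-\bar A_f$. A path uses each edge at most once, so $\Delta=\EE[\Delta_\xi\mid G,\sigma]$. Hence $\EE\|\Delta\|\le\EE\|\Delta_\xi\|$.

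Given $\sigma$, the $\xi_f$ are independent and centered, and $\EE[|\xi_f|^m\mid\sigma]\le(1+\ell^{-2})\bar A_f$ for $m\ge2$. They remain independent and centered if we also condition on the graph $\{f:\xi_f\ne0\}$. Let $\mathcal T$ be the event that this graph is tangle-free. Only admissible tangle-free circuits contribute to $\EE[\tr\Delta_\xi^p;\mathcal T]$, each by at most $(1+\ell^{-2})^{p\ell}\pi(H)$. By H\"older's inequality,
\begin{align*}
\EE\|\Delta_\xi\|&\le\EE[\tr\Delta_\xi^p;\mathcal T]^{1/p}+\PP(\mathcal T^c)^{3/4}(\EE\tr\Delta_\xi^4)^{1/4}\\
&\le(e^{1/K}+o(1))\,\ell\alpha^{\ell/2}+n^{-1/2+o(1)}\alpha^{\ell/2}.
\end{align*}
We used Proposition \ref{long} for the first term, and \eqref{tangle} and Lemma \ref{count} for the second. As $K$ is arbitrary, $\EE\|\Delta\|\le(1+o(1))\ell\alpha^{\ell/2}$.

\emph{Lower bound.} Fix an integer $K>3$ and let $F=\sum_{i=\ell}^{K\ell}\alpha^{-i/2}\Delta^{(i)}$. For each $i\in[2\ell,(K-1)\ell]$ there are $\ell+1$ values $j\in[\ell,K\ell]$ with $\chi_{i\ell j}=1$. By \eqref{two}--\eqref{crude}, whp
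\[
\tr(F\Delta F)\ge(K-3)\ell^2n\alpha^{\ell/2},\qquad\tr F^2\le K\ell n,\qquad\|F\|^2\|\Delta\|\le\sqrt n\,\alpha^{\ell/2}.
\]
If $\mu$ is the fifth largest eigenvalue of $\Delta$, then
\[
\tr(F\Delta F)\le4\|F\|^2\|\Delta\|+\max(\mu,0)\tr F^2 .
\]
Since $K$ is arbitrary, whp $\|\Delta\|\ge\mu\ge(1-o(1))\ell\alpha^{\ell/2}$. Together with the bound on $\EE\|\Delta\|$, this proves (c).
\end{proof}

\section{Local analysis: typical and atypical neighborhoods}
\subsection{Preliminaries}
Consider a Galton--Watson tree with Poisson$(\alpha)$ offspring, called the \emph{Poisson tree} below. Let $\alpha^jW_j$ be the size of its generation $j$, and put $\kappa_j=\alpha^jh^{\circ j}$. The inverse of $h$ is $s\mapsto\alpha(e^s-1)$, the log-Laplace transform of the offspring law. Hence
\begin{equation}\label{mgf}
\EE e^{\kappa_j(y)W_j}=e^y\qquad(y\ge0).
\end{equation}

\begin{lemma}\label{kappa}
The functions $\kappa_j$ decrease to a concave nondecreasing function $\kappa$, which satisfies
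\[
\kappa(y)=\alpha\kappa(h(y)),\qquad ye^{-\alpha y/(\alpha-1)}\le\kappa(y)\le y.
\]
As $y\to\infty$, we have $\kappa(y)=\Theta(\alpha^{\log^*y})$, and $\kappa(y^\delta)\sim\kappa(y)$ for each fixed $\delta>0$.
\end{lemma}
\begin{proof}
The function $h$ is concave and increasing, and $y/(1+y)\le\alpha h(y)\le y$. So $h^{\circ j}(y)\le y\alpha^{-j}$, and $\kappa_{j+1}(y)/\kappa_j(y)$ lies in $[\exp(-y\alpha^{-j}),1]$. This gives the first assertions.

For large $y$, $h(y)\le\log y$ and $h(y/2)\ge\frac12\log y$. Thus $\log^*y+O(1)$ iterations of $h$ bring $y$ into a fixed compact subset of $(0,\infty)$, which gives the order of $\kappa$.

Finally, $\kappa(y)=\alpha^2\kappa(h^{\circ2}(y))$ and $h^{\circ2}(y^\delta)\sim h^{\circ2}(y)$. By concavity, $s\kappa(y)\le\kappa(sy)\le\kappa(y)$ for $s\in[0,1]$. The last claim follows.
\end{proof}

\subsection{Typical neighborhoods: proof of Theorem \ref{local}(a)}
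Give the root of the Poisson tree a uniform spin $\varsigma$, and let each child keep its parent's spin with probability $a/(a+b)$. Let $\varsigma\beta^mX_m$ be the sum of the spins in generation $m$. We use two standard facts; see \cite[Section 4]{Mas} and \cite{BLM}.

First, $W_m$ and $X_m$ are martingales of mean one, independent of $\varsigma$, which converge in $L^2$ to limits $W$ and $X$. Second, for fixed $m$, the empirical law of
\[
\big(\sigma_i,\ \alpha^{-m}(B^{(m)}\one)_i,\ \beta^{-m}(B^{(m)}\sigma)_i\big)
\]
converges in probability to the law of $(\varsigma,W_m,\varsigma X_m)$.

For fixed $m$, induction in \eqref{tel}, with \eqref{gram} and \eqref{crude}, gives
\[
B^{(m)}U_0=\sum_{i\le m}U_iD^{m-i}+o(1).
\]
So the $k$-th column of $B^{(m)}U_0D^{-m}$ is within $O(\tau^{-m/2})+o(1)$ of $U(z_k)c_k$. Let $n\to\infty$ and then $m\to\infty$. The limit law for $\sqrt n\,v_1$ is that of a positive multiple of $W$, and $Y=\sqrt{1-1/\tau}\,X$. Decomposing at the root shows that $W$ is a non-zero compound Poisson variable, so its support is unbounded. \qed

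\subsection{Atypical neighborhoods: proof of Theorem \ref{local}(b,c)}
\begin{lemma}\label{embed}
Let $\ell\le(\log n)^{1-\delta}$ and fix $\zeta\in(0,1/6)$. Let $\mathcal F$ be a set of rooted trees which contains the Poisson tree, cut at depth $\ell$, with probability at least $n^{-1+4\zeta}$. Then whp $G$ contains $n^{\zeta/2}$ node-disjoint copies of members of $\mathcal F$.
\end{lemma}

The proof is in the Appendix. Suppose that each member of $\mathcal F$ carries a nonnegative unit vector on which the quadratic form of its own path matrix is at least $\Lambda\ge1$. The copies then give $n^{\zeta/2}$ orthonormal vectors $z$ with $z^\top Bz\ge\Lambda$. Summing over them,
\[
n^{\zeta/2}\Lambda\le2\|B\|+n^{\zeta/2}|\lambda_3|.
\]
Whp all degrees are at most $\log n$, so $\|B\|\le(\log n)^\ell=n^{o(1)}$. Hence $|\lambda_3|\ge(1-o(1))\Lambda$. It remains to choose $\mathcal F$.

For (c), take the tree made of $d=\lceil\sqrt{\log n}\rceil$ paths of length $\ell$ joined at the root. It has probability $n^{-o(1)}$. Put half of the squared mass of $z$ on the root and spread the rest evenly over the $d$ ends. This gives $\Lambda=\sqrt d$.

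For (b), let $k=\lceil\ell/2\rceil-1$, $j=k-1$ and $s=\kappa_j(L^2)$. Since $j-\log^*n\to\infty$, we have $\kappa(h^{\circ j}(L^2))=\alpha^{-j}\kappa(L^2)\to0$. Lemma \ref{kappa} then gives
\[
s\sim\kappa(L^2)\sim\kappa(h(\log n))=\kappa(\log n)/\alpha .
\]
There is a real $y\ge L^2/(2s)$ with
\[
\PP(W_j\ge y)\ge e^{-(s+1)y}.
\]
Indeed, otherwise integration by parts would give $\EE e^{sW_j}\le e^{L^2/2}+s$, contradicting \eqref{mgf}. Moreover $\kappa(\sqrt{\log n})\sim\alpha s$ exceeds $s+2$. So \eqref{mgf} gives $\PP(W_j\ge y)\le e^{\sqrt{\log n}-(s+2)y}$, and therefore $y\le\sqrt{\log n}$.

Fix a small $\epsilon>0$. Call a child of the root \emph{rich} if it has at least $m_1=\lceil y\alpha^{k-1}\rceil$ descendants at depth $k$ and at least $m_2=\lceil(1-\epsilon)y\alpha^{\ell-k-1}\rceil$ at depth $\ell-k$. Since $\ell-k\in\{k+1,k+2\}$ and $m_1\to\infty$, the law of large numbers shows that a child is rich with probability at least $\frac12e^{-(s+1)y}$. Let
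\[
d=\Big\lfloor\frac{(1-\epsilon)\log n}{(s+1)y}\Big\rfloor .
\]
Then $d\to\infty$ and $d\le2\log n/L^2$. Let $\mathcal F$ consist of the trees whose root has exactly $d$ children, all rich. It has probability at least $e^{-\alpha}(2d)^{-d}n^{-1+\epsilon}=n^{-1+\epsilon-o(1)}$.

In each branch select $m_1$ nodes at depth $k$ and $m_2$ nodes at depth $\ell-k$. Spread half of the squared mass of $z$ evenly over the selected nodes of each depth. Selected nodes at different depths and in different branches are at distance $\ell$. So we may take
\[
\Lambda=(d-1)\sqrt{m_1m_2}\ge\big((1-\epsilon)^2-o(1)\big)\frac{\log n}{\alpha s}\,\alpha^{\ell/2}=\big((1-\epsilon)^2-o(1)\big)\nu .
\]
As $\epsilon$ is arbitrary, (b) follows. \qed

\section{Conclusions}
Two different effects limit path expansion. Short paths are dominated by the fastest growing neighborhoods. For long paths, the zero diagonal forces a correction to the Perron component which is larger than the signal.

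Some questions remain. Theorem \ref{main}(ii) concerns the correlation of $x$ with $\sigma$, and does not exclude every nonlinear use of $x$. We have not determined $|\lambda_3|$ to first order when $\ell=(\log n)^{1-o(1)}$ and $\ell=o(\log n)$, where the two formulas of Theorem \ref{ram} cross. It would also be interesting to locate the upper transition as precisely as the lower one.

\appendix
\section{Proof of Lemmas \ref{count} and \ref{moments}}
\begin{proof}[Proof of Lemma \ref{count}]
Let $V=k(m+1)$. Order the paths so that each one after the first meets the union $H'$ of its predecessors. Such a path splits into edges of $H'$, ears, and at most two tails. An \emph{ear} is a subpath with both ends in $H'$ and no other node or edge in $H'$. A \emph{tail} is an end segment which meets $H'$ only at its inner end.

Each ear raises the excess by one. Ears and tails are specified by their attachment points and lengths. Once they are added, the path is specified by its two ends and one of at most $2^g$ choices. So there are at most $V^{C}(2^kV^3)^g$ types of excess $g$, with $C$ depending on $k$. Multiply by \eqref{type} and sum over $g\ge0$, or over $g\ge1$.
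\end{proof}

\begin{proof}[Proof of Lemma \ref{moments}]
Each trace in \eqref{two} and \eqref{three}, and each entry of $nU_i^\top U_j$, is a sum $\sum_\gamma Z_\gamma$ over tuples of concatenated paths. Let $\Sigma$ be their total length. Terms indexed by node-disjoint tuples are independent.

By \eqref{edge} and Lemma \ref{count}, the sum of $|\EE Z_\gamma Z_{\gamma'}|$ over intersecting pairs is at most $n^{1+o(1)}\alpha^\Sigma$. Likewise $\sum_\gamma|\EE Z_\gamma|\le n^{1+o(1)}\alpha^{\Sigma/2}$. Among pairs of given types, a fraction $O(m^2/n)$ intersect. Hence the variance is at most $n^{1+o(1)}\alpha^\Sigma$. By Chebyshev's inequality, whp all these sums are within $n^{2/3}\alpha^{\Sigma/2}$ of their means.

For two paths, a term has non-zero mean only if the second path is the first reversed. These terms sum to $(1+O(m^2/n))n\alpha^i$. For the off-diagonal entries of $nU_i^\top U_i$ they sum to zero instead, by the symmetry $\sigma\mapsto-\sigma$. This proves \eqref{gram} and \eqref{two}.

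For three paths, all terms have nonnegative mean. If $\chi_{ijk}=1$, there is a tree with three arms, possibly empty, whose ends are at distances $i,j,k$. Its copies contribute $(1+O(m^2/n))n\alpha^{\Sigma/2}$. This proves \eqref{three}.

For a fixed integer $s$, Lemma \ref{count} gives $\EE\tr(\Delta^{(i)})^{2s}\le n^{1+o(1)}\alpha^{si}$. A term of $\tr(\Gamma^{i,j}(\Gamma^{i,j})^\top)^s$ consists of $4s$ paths with connected union and $2s$ entries of $\bar A$. Its mean vanishes unless each edge outside the paths weighted by $A$ is used at least twice. This forces $|H|\le si+2sj$. So the expected trace is at most $n^{1+o(1)}(2\alpha/n)^{2s}\alpha^{si+2sj}$. Markov's inequality with $s$ large proves \eqref{crude}.
\end{proof}

\section{Proof of Lemma \ref{gamma}}
Expand $\EE|\Gamma^{i,j}\sigma|^2$ over tuples $(\gamma_1,\gamma_1',\gamma_2,\gamma_2')$. The centered path $\gamma_k$ has length $i$ and goes from a common origin $o$ to a node $x_k$. The path $\gamma_k'$ has length $j$, goes from $y_k'$ to $y_k$, and meets $\gamma_k$. The term carries the extra factor $\sigma_{y_1}\sigma_{y_2}\bar A_{x_1y_1'}\bar A_{x_2y_2'}$.

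Let $d$ be the number of edges used by a primed path and by at least one other path. Count primed uses twice and unprimed uses once. In a non-zero term every edge is counted at least twice, and these $d$ edges at least three times. So $|H|\le i+2j-d/2$.

By Lemma \ref{count}, the terms with $g\ge1$ total at most $n^{-2+o(1)}\alpha^{i+2j}$. The same bound holds for the error made in replacing each edge moment \eqref{edge} by $\bar A_f$. We are left with trees $H$ and the expectations
\begin{equation}\label{treeterm}
\EE\Big[\sigma_{y_1}\sigma_{y_2}\bar A_{x_1y_1'}\bar A_{x_2y_2'}\prod_{f\in H}\bar A_f\Big].
\end{equation}
Expand the first four factors into four spin monomials. On a tree the spin products along the edges are independent signs. So an edge contributes $\beta/n$ if it separates an odd number of points of the monomial from the rest, and $\alpha/n$ otherwise.

Let $q_k$ be the number of edges of $\gamma_k'$ after its last node on $\gamma_k$, and let $q=q_1+q_2$. If such an edge is used by no other path, it separates $y_k$ from the five other points. There are at least $q-2d$ edges of this kind. With $\zeta=\max(|\beta|/\alpha,\alpha^{-1/6})<1$, the modulus of \eqref{treeterm} is therefore at most
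\[
Cn^{-2-|H|}\alpha^{i+2j}\zeta^{q+d}.
\]

It remains to count types with given $q,d$. Two paths in a tree intersect in a subpath, so a type is determined by the positions of the ends of the six pairwise intersections. Positions on $\gamma_k$ are at most $i$. Measure positions on $\gamma_k'$ from $y_k$. Its intersections with $\gamma_1$ and $\gamma_2$ have positions at most $q+2i$. The subpath $\gamma_1'\cap\gamma_2'$, if non-empty, has at most $d$ edges and meets the path from $y_1$ to $y_2$, whose length is at most $q+2i$.

So there are at most $(2i+q+d+2)^{24}$ types, each with at most $n^{|H|+1}$ labelings. Summing over $q$ and $d$ gives $\EE|\Gamma^{i,j}\sigma|^2\le C(i+1)^{24}\alpha^{i+2j}/n$, which implies the lemma. \qed

\section{Proof of Proposition \ref{short}}\label{appshort}
Put $V=p\ell+1$. The \emph{core} of a circuit is obtained from $H$ by repeatedly deleting leaves other than $o$. Its \emph{branch nodes} are $o$ and the nodes of degree at least three in the core. They cut the core into \emph{chains}.

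If $g=0$ the core is $\{o\}$. If $g\ge1$ and there are $v$ branch nodes, there are $v-1+g$ chains, and $2(v-1+g)\ge3(v-1)+1$. So $v\le2g$ and there are fewer than $3g$ chains. Listing the ends and lengths of the chains shows that there are at most $V^{9g}$ cores of excess $g$, up to isomorphism. Also, for $g\ge1$, a ball of radius $\ell$ in the core has at most $6g(\ell+1)$ nodes.

\emph{Step 1: comparison with a random graph.} Fix a core $\mathcal K$. Attach to each of its nodes an independent Poisson tree cut at depth $p\ell$. On the resulting graph define the symmetric matrix
\[
T_{xx'}=\sum_\gamma\alpha^{|\gamma\cap\mathcal K|/2},
\]
where $\gamma$ ranges over the paths of length $\ell$ from $x$ to $x'$.

Consider an admissible type whose core is identified with $\mathcal K$. The factorial moments of the Poisson law are the powers of $\alpha$. So the expected number of embeddings of $H$ in the random graph that fix $\mathcal K$ is $\alpha^{|H|-|\mathcal K|}$. Each embedding gives a circuit from $o$. Its weight in $(T^p)_{oo}$ is at least $\alpha^{|\mathcal K|}$, since each core edge is used at least twice. Distinct types and embeddings give distinct circuits. Hence
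\begin{equation}\label{compare}
\sum_{\text{admissible types with core }\mathcal K}\alpha^{|H|}\le\EE(T^p)_{oo}.
\end{equation}

\emph{Step 2: a walk inequality.} Let $\phi(x)=\alpha^{-\operatorname{dist}(x,\mathcal K)/2}$ and $\psi(x)=(T\phi)(x)/\phi(x)$. We claim that
\begin{equation}\label{walk}
(T^p)_{oo}\le\phi^\top T^p\phi\le\sum_x\phi(x)^2\psi(x)^p .
\end{equation}
The first inequality holds because $\phi(o)=1$. For the second, discard the zero rows of $T$. The kernel $T_{xx'}\phi(x')/(\phi(x)\psi(x))$ is stochastic and has invariant measure $\phi^2\psi$. The quantity $\phi^\top T^p\phi$ is the integral of $\prod_{t=1}^{p-1}\psi(x_t)$ for the chain started from this measure. Bound the product by the average of the $\psi(x_t)^{p-1}$ and use invariance.

\emph{Step 3: moments of $\psi$.} Let $\mathcal K_x$ be $\mathcal K$ together with the path from $x$ to $\mathcal K$. A path of length $\ell$ from $x$ first follows a path $\gamma$ in $\mathcal K_x$, with $i$ steps towards the core and $m$ steps in the core. It then descends $j=\ell-i-m$ steps in the tree which hangs off $\mathcal K_x$ at the end $v(\gamma)$ of $\gamma$. It contributes $\alpha^{m/2}\alpha^{(i-j)/2}=\alpha^{\ell/2}\alpha^{-j}$ to $\psi(x)$. Thus
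\[
\psi(x)=\alpha^{\ell/2}\sum_\gamma W^{v(\gamma)}_{\ell-|\gamma|},
\]
where $W^v_j$ is the normalized size of generation $j$ of the tree hanging at $v$. At most $12(g+1)\ell$ nodes $v$ occur in this sum, each at most $2^g$ times.

We use the many-to-one formula for Poisson trees. The expected sum over the nodes $x$ at depth $d$ below a given core node equals $\alpha^d$ times an expectation in which the trees hanging off $\mathcal K_x$ are independent Poisson trees. Cutting them only decreases $\psi$. The factor $\alpha^d$ cancels $\phi(x)^2$.

Let $s=\kappa(y)$. By \eqref{mgf}, $\EE e^{sW_j}\le e^y$ for every $j$. Convexity and independence give, under the above law,
\[
\EE\exp\big(s\,2^{-g}\alpha^{-\ell/2}\psi(x)\big)\le e^{12(g+1)\ell y}.
\]
There are at most $V$ core nodes and $V$ depths. Using $t^p\le(p/es)^pe^{st}$ in \eqref{walk}, we get
\[
\EE(T^p)_{oo}\le V^2\alpha^{p\ell/2}\Big(\frac{2^gp}{es}\Big)^pe^{12(g+1)\ell y}.
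\]

\emph{Step 4: summation.} By \eqref{type} and \eqref{compare},
\[
\EE\tr\Delta^p\le nV^2\alpha^{p\ell/2}\Big(\frac p{es}\Big)^pe^{12\ell y}\sum_{g\ge0}\Big(\frac{2^{p+1}V^9e^{12\ell y}}n\Big)^g .
\]
Since $2^p\le n^{0.7}$ and $e^{12\ell y}\le n^{0.24}$, the series is $1+o(1)$. Since $(nV^2)^{1/p}\to e$, the proposition follows. \qed

\section{Proof of Proposition \ref{long}}
We keep the notation $V$, core, branch node and chain from Appendix \ref{appshort}. All types below are admissible and tangle-free.

In such a type, two nodes are joined by at most two paths of length at most $\rho$, since the union of three such paths has excess at most one. Cutting paths into pieces of length at most $\rho$ shows that at most
\[
Q=(2V)^{\lceil\ell/\rho\rceil}=e^{O(L^3)}
\]
paths of length at most $\ell$ start from a given node. Note also that $H$ has at most $p$ leaves.

Call the $t$-th path \emph{step} $t$. Let $H_{t-1}$ be the union of the earlier steps, with multiplicities on its edges, and $H_0=\{o\}$. A traversal is \emph{saturated} if its edge has already been used at least twice. Let $s_t$ count the saturated traversals of step $t$, and put $S=\sum_ts_t$ and $q=\alpha^{-1/4}$. Admissibility gives $2|H|+S=p\ell$. By \eqref{type}, the sum to be bounded is at most
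\begin{equation}\label{target}
n\alpha^{p\ell/2}\sum_{g\ge0}(2/n)^g\sum_{\text{types of excess }g}q^{2S}.
\end{equation}

\emph{Step 1: almost all steps are regular or costly.} The \emph{guide} of step $t$ is the path defined as follows. It starts at the current node, and repeatedly follows an edge of odd multiplicity in $H_{t-1}$ to a node it has not yet visited, until this is impossible. Ties are broken by smallest label.

A step is \emph{regular} if it consists of an initial segment of the guide, then a \emph{detour} made of saturated traversals, then a tail of new nodes. Any part may be empty, and the first is taken maximal. Let $J=O(L^3)$ be the least integer with $Qq^J\le1$. A step is \emph{exceptional} if it contains an ear, or if it is not regular and $s_t<J$. We claim that there are at most $13gJ$ exceptional steps.

At most $g$ steps contain an ear. Consider a non-regular step without ears, starting at $x$. After leaving the guide, it uses an edge $f$ of multiplicity one in $H_{t-1}$. Let $x^*$ be the node of the core of $H$ closest to $x$.

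The earlier steps form a walk from $o$ to $x$. So the odd edges outside the core are exactly those of the path from $x$ to $x^*$, and the guide begins with this path. A path from $x$ can reach one of these edges only by following the guide. Hence $f$ is in the core. The step goes to $x^*$ and then runs in the core up to $f$.

Suppose that it meets no branch node before crossing $f$. The core nodes on the way then have degree two in the core. By parity, all edges from $x^*$ to $f$ are odd, and the other core edge at $x^*$ is even. So the guide follows the step through $f$, a contradiction.

Thus the step runs in the core from a branch node to $f$. If $s_t<J$, one of the first $J$ traversals of this stretch is not saturated. Its edge is among the $J$ edges at one end of a chain. There are at most $6gJ$ such edges, and each has only two non-saturated traversals. This proves the claim.

\emph{Step 2: locating detours.} Mark the two ends of the guide and its nodes of degree at least three in $H_{t-1}$. A non-empty detour starts at a marked node. Let $k_t\ge1$ be the rank of this node among the marked nodes along the guide. Put $k_t=0$ for all other steps.

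In step $t$, at least $k_t-2$ traversals start from a node of degree at least three in $H$. The degrees of such nodes sum to at most $3(p+2g)$, because $H$ has excess $g$ and at most $p$ leaves. Each edge has two non-saturated traversals. Therefore
\[
\sum_tk_t\le8p+12g+S .
\]
Fix a small $\eta\in(0,1)$ with $q\le e^{-\eta}$. Then
\begin{equation}\label{weights}
q^{2S}\le e^{\eta(8p+12g)}\prod_{t=1}^pq^{s_t}e^{-\eta k_t}.
\end{equation}

\emph{Step 3: summing step by step.} Define
\[
Z(H)=\max_v\sum_\gamma q^{|\gamma|},
\]
where $\gamma$ ranges over the paths in $H$ from $v$ of length at most $\ell$. This quantity increases with $H$. Consider the types of excess $g$ with $Z(H)\le Z$.

Specify in advance the times of the exceptional steps, and the time, ends and length of each ear. Given its ears, an exceptional step is a path in a known graph followed by a tail, so it has at most $Q$ choices. Together with $e^{12\eta g}$, these choices cost at most
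\[
e^{12g}(pV^3)^g\big((p+1)Q\big)^{13gJ}=e^{O(gL^6)}\le n^{g/4}.
\]
At any other time, given the past, we sum the weight $q^{s_t}e^{-\eta k_t}$ over the possible steps.
\begin{itemize}
\item Regular steps without detour contribute at most $\ell+1$.
\item Regular steps with a detour contribute at most $Z\sum_{k\ge1}e^{-\eta k}\le Z/\eta$.
\item Non-regular steps contribute at most $Qq^J\le1$.
\end{itemize}
By \eqref{weights}, these types satisfy
\begin{equation}\label{stepwise}
\sum q^{2S}\le n^{g/4}e^{8\eta p}(\ell+2+Z/\eta)^p .
\end{equation}

Paths longer than $\rho$ contribute at most $Qq^\rho\le1$ to $Z(H)$. If $n_j(v)$ is the number of nodes at distance $j$ from $v$, it follows that
\begin{equation}\label{Z}
Z(H)\le1+2\max_v\sum_jq^jn_j(v)\le1+2V.
\end{equation}
So the terms $g>L^2$ of the double sum in \eqref{target} total $\exp(O(L\log n)-\Omega(L^2\log n))=o(1)$.

Assume from now on that $g\le L^2$. A breadth-first spanning tree of $H$ has at most $p+2g$ leaves, so $n_j(v)\le2p$. Hence $Z(H)=O(\ell)$. Choose a constant $j_0$ with $4pq^{j_0}/(1-q)\le\eta^2\ell$. Call $H$ \emph{light} if every ball of radius $j_0$ has at most $\eta^2\ell$ nodes, and \emph{heavy} otherwise. For light $H$, \eqref{Z} gives $Z(H)\le1+3\eta^2\ell$. By \eqref{stepwise}, the light types satisfy
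\begin{equation}\label{light}
\sum q^{2S}\le n^{g/4}e^{12\eta p}\ell^p .
\end{equation}

\emph{Step 4: heavy types.} Let $\epsilon_{j_0}=\eta^2$. We shall choose constants $0<\epsilon_j\le\epsilon_{j+1}/10$ for $j=j_0-1,\dots,0$, in this order. If $H$ is heavy, then for some $j<j_0$ there is a ball $\mathcal S$ of radius $j$ with at most $\epsilon_j\ell$ nodes, such that the concentric ball of radius $j+1$ has more than $\epsilon_{j+1}\ell$ nodes. The degrees in $\mathcal S$ then sum to at least $(\epsilon_{j+1}-\epsilon_j)\ell$.

The \emph{pivot} of step $t$ is its last node in $H_{t-1}$. A node receives at most two edges in the step that discovers it. Each later edge at this node is the end of an ear, or the first edge of a tail with this node as pivot. So at least $(\epsilon_{j+1}-3\epsilon_j)\ell-2g$ steps have their pivot in $\mathcal S$.

Call such a step \emph{first} if no earlier step has the same pivot. Call it a \emph{repeat} if it is neither first nor exceptional. There are at most $\epsilon_j\ell$ first steps. Since $gJ=o(\ell)$, there are at least $\epsilon_{j+1}\ell/2$ repeats.

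Now redo the summation of Step 3, specifying in advance which steps are first and which are repeats. This costs a factor $3^p$. At a repeat, the pivot is one of at most $\epsilon_j\ell$ nodes known from the past. For a given pivot, there is at most one regular step without detour. For a given pivot and rank $k_t$, the detours have total weight at most $2+Qq^\rho\le3$. So a repeat contributes at most
\[
1+\epsilon_j\ell(1+3/\eta)\le5\epsilon_j\ell/\eta .
\]
Every other non-exceptional step contributes $O(\ell)$. Hence the heavy types satisfy
\[
\sum q^{2S}\le n^{g/4}\sum_{j<j_0}(C\ell)^p(5\epsilon_j/\eta)^{\epsilon_{j+1}\ell/2},
\]
where $C$ does not depend on the $\epsilon_j$. As $p/\ell$ is bounded, each $\epsilon_j$ can be chosen so small that its term is at most $\ell^p$.

With \eqref{light}, this bounds the double sum in \eqref{target} by $O(e^{12\eta p}\ell^p)$. Since $\eta$ is arbitrary, the proposition follows. \qed

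\section{Proof of Lemma \ref{embed}}
Since $\alpha^\ell=n^{o(1)}$, \eqref{mgf} shows that the cut tree has more than $n^\zeta$ nodes with probability at most $n^{-2}$. Remove such trees from $\mathcal F$. Condition on spins with $|\ip\one\sigma|\le n^{2/3}$, an event which holds whp.

Run $\lfloor n^{1-3\zeta}\rfloor$ successive breadth-first explorations to depth $\ell$. Each starts from a new node, uses only nodes not seen before, and stops as soon as it has seen more than $n^\zeta$ nodes. In total $O(n^{1-2\zeta})$ nodes are seen.

Given the past, the number of children of a node is a sum of independent Bernoulli variables with parameters at most $2\alpha/n$ and total mean $\mu=\alpha+O(n^{-2\zeta})$. It equals $k\le n^\zeta$ with probability at least
\[
e^{-\mu-O(1/n)}\frac{(\mu-2\alpha k/n)^k}{k!}\ge e^{-\alpha}\frac{\alpha^k}{k!}\,e^{-C(k+1)n^{-2\zeta}}.
\]
Multiplying over the nodes of a tree, each exploration finds a member of $\mathcal F$ with conditional probability at least $\frac12n^{-1+4\zeta}$. The number of successes thus dominates a binomial variable with mean of order $n^\zeta$. \qed

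\section{Proof of Corollary \ref{cor}}
Let $\tilde B$ be either of the two matrices. For $\ell=\Theta(L)$, the proofs in Section 2 use $R$ only through the bound $\|R\|=o(\nu)$, and Theorem \ref{local}(b) is stable under perturbations of norm $o(\nu)$. So it suffices to show that $\|\tilde B-B\|=O(\ell^2\alpha^{\ell/2})$ whp. We adapt the comparison in \cite[Section 3.1]{SM}.

By \eqref{tangle}, $G$ is whp tangle-free. Call a cycle short if its length is at most $2\ell$. The $\ell$-neighborhoods of the short cycles are then disjoint. Also, two nodes are joined by at most two non-backtracking walks of length $\ell$, as is the case in any graph with at most one cycle.

If $\tilde B_{ij}\ne B_{ij}$, there is such a walk from $i$ to $j$, and a shortest path different from it. Their union contains a short cycle $\mathcal C$, which the walk meets. So $\operatorname{dist}(i,\mathcal C)+\operatorname{dist}(j,\mathcal C)\le\ell$. Thus $\tilde B-B$ is block diagonal, with one block for each short cycle. If $S_t$ counts the nodes at distance $t$ from $\mathcal C$, the block has Frobenius norm at most $2(\sum_{t+t'\le\ell}S_tS_{t'})^{1/2}$.

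Condition on spins with $|\ip\one\sigma|\le n^{2/3}$ and on the presence of $\mathcal C$. With $\alpha'=\alpha+|\beta|n^{-1/3}$, we have for $s\ge0$
\[
\EE[e^{sS_{t+1}}\mid S_0,\dots,S_t]\le\exp\big(\alpha'(e^s-1)S_t\big).
\]
Iterating, and applying Lemma \ref{kappa} with $\alpha'$ in place of $\alpha$, gives $\EE\exp(c_0S_t/\alpha^t)\le e^{2\ell}$ for $t\le\ell$ and a constant $c_0>0$. The expected number of short cycles is $e^{O(\ell)}$. By a union bound, whp $S_t\le C\ell\alpha^t$ for all short cycles and all $t\le\ell$. Each block therefore has norm $O(\ell^2\alpha^{\ell/2})$. \qed

\end{document}
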